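# Sufficient Means for Halfspaces when the Measure is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Mendelson and Tishby showed that a few linear statistics of a sample identify any function in a class of small VC or Pollard dimension, provided that the sample points are kept. We show that this cannot be strengthened to sufficiency in the classical form, where only the means of fixed functions of the data are kept. In our model the means are exact, the functions are arbitrary, and one choice of functions must serve every finitely supported measure. For any fixed nontrivial error, halfspaces on $\{0,1\}^D$ require $2^{D-O(\sqrt{D\log D})}$ means, nearly the whole histogram, although $D+1$ suffice when the measure is known. In each fixed dimension $d\ge2$, halfspaces with margin $\gamma$ require order $\gamma^{-(d-1)/2}$ means, and this order is attained.

## 1 Introduction

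The theory of sufficiency developed by Koopman, Pitman and Darmois concerns summaries which can replace the data. In an exponential family the summary is a short list of means of fixed functions. With this model in mind, Mendelson and Tishby [13] introduced $\varepsilon$-sufficient statistics for a function class $\mathcal F$. These are linear combinations of point evaluations whose values determine each $f\in\mathcal F$ up to squared error $\varepsilon$ in $L_2(\mu)$. They proved that $O(d/\varepsilon)$ statistics suffice in VC dimension $d$, and gave polynomial bounds when the parametric Pollard dimension is polynomial.

Their scheme uses the sample twice: to define the statistics, and to recover a function from their values. Thus the labels are compressed while the points are stored. We ask whether one can dispense with the points.

**Definition 1.1** *Let $\mathcal F$ be a class of functions from $\Omega$ to $[0,1]$. A map $T:\Omega\times[0,1]\to\mathbb R^m$ provides $\varepsilon$-sufficient means if one can assign to each $S\in\mathbb R^m$ a function $h_S:\Omega\to\mathbb R$ so that, for every $f\in\mathcal F$ and every finitely supported probability measure $\mu$,*
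$$S=\mathbb E_\mu T(\omega,f(\omega))\quad\Longrightarrow\quad\|h_S-f\|^2_{L_2(\mu)}\le\varepsilon .$$
*The least such $m$ is denoted by $M_{\mathcal F}(\varepsilon)$.*

No regularity is required of $T$ or of the assignment, and $h_S$ need not belong to $\mathcal F$. The constant $1/2$ has error at most $1/4$, so only $\varepsilon<1/4$ is of interest. Throughout, $C$ and $c$ denote positive absolute constants.

We study two classes. The first is the class $\mathcal H_D$ of indicators of halfspaces on $\{0,1\}^D$. The second, $\mathcal R_{d,\gamma}$, is defined on the Euclidean unit ball of $\mathbb R^d$. It consists of halfspaces with a margin, interpolated linearly across the margin:
$$f(\omega)=\min\Big\{1,\max\Big\{0,\ \frac12+\frac{\langle\theta,\omega\rangle-b}{2\gamma}\Big\}\Big\},\qquad|\theta|=1,\ b\in\mathbb R .$$
Their Pollard dimensions are at most $D+1$ and $d+1$ at every scale.

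When $\mu$ is known, Chow's argument [4] handles both classes. Put $\bar\omega=(1,\omega)$. Two members $f,g$ are obtained by applying the same nondecreasing function to linear forms $\langle\xi,\bar\omega\rangle$ and $\langle\xi',\bar\omega\rangle$. Hence $(f-g)\langle\xi-\xi',\bar\omega\rangle>0$ wherever $f\ne g$, and the vector $\mathbb E_\mu f\bar\omega$ determines $f$ in $L_2(\mu)$. When $\mu$ is unknown, the answer is very different.

**Theorem 1.2** *Let $D\ge2$, $0<\eta<1/4$ and $0<\varepsilon\le1/4-\eta$. Then*
$$2^{D-C\sqrt{D\log(D/\eta)}}\le M_{\mathcal H_D}(\varepsilon)\le2^D .$$

**Theorem 1.3** *Let $d\ge2$ and $0<\gamma\le1/4$, and let $\eta,\varepsilon$ be as above. Then*
$$(\eta/d)^{Cd}\,\gamma^{-(d-1)/2}\le M_{\mathcal R_{d,\gamma}}(\varepsilon)\le(C/\gamma)^{(d-1)/2}.$$
*The lower bound uses only pairs $(f,\mu)$ for which $f\in\{0,1\}$ on the support of $\mu$.*

Letting $\gamma\to0$, we see that halfplanes admit no finite system of $\varepsilon$-sufficient means for any $\varepsilon<1/4$. These theorems concern the second use of the sample. In Section 4.3 we show that the first use is also necessary in general, already in VC dimension two.

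Learning from means of fixed features is the subject of compressive learning [10], and corresponds to non-adaptive statistical queries [12] with zero tolerance. The closest lower bounds we know are those of Daniely and Feldman [6], who obtain $2^{\Omega(D)}$ for $\mathcal H_D$, and of Dagan and Feldman [5], who obtain $\exp(\gamma^{-\Omega(1)})$ for margin $\gamma$ in high dimension. Their bounds allow randomized queries, which ours do not. However, they rely on an oracle that perturbs its answers, and give no information about exact means. Streaming lower bounds such as [3] count bits, and do not apply to exact means either. Our bounds hold at unlimited precision and identify the correct exponents.

## 2 Theoretical Background

We use three classical results.

**Theorem 2.1** (A. A. Markov) *If $P$ is a polynomial of degree at most $k$ and $I$ is an interval of length $L$, then $\sup_I|P'|\le2k^2L^{-1}\sup_I|P|$.*

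**Theorem 2.2** (Erdős [9]) *Let $|c_1|,\dots,|c_N|\ge1/2$, and let $\xi_i$ be independent uniform signs. Then $\sum c_i\xi_i$ lies in a given half-open interval of length one with probability at most $2^{-N}\binom N{\lfloor N/2\rfloor}\le(N+1)^{-1/2}$.*

**Theorem 2.3** (Warren [15]) *If $E\ge V\ge1$, then $E$ real polynomials of degree at most two in $V$ variables have at most $(8eE/V)^V$ sign patterns in $\{-1,1\}^E$.*

Our plan is to find parallel layers of mass which the statistics cannot tell apart, once a small correction is added. The correction must lie on a prescribed side of the layers, so that the labels remain those of a halfspace.

Take $n^k$ points on a concave surface in $\mathbb R^{k+1}$. If there are far fewer than $n^k$ features, the feature vector of a typical point is a combination of the others, all of which lie below its tangent plane. The coefficients are small in $\ell_2$, but we need them to be small in $\ell_1$. We bridge this gap by adding the combinations along a random hyperplane and showing that they cancel.

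Fourier cancellation between nearby parallel hyperplanes has been used to bound discrepancy in [11] and [1]. Here it is applied to the corrections, rather than to the features. This is why the size of the features plays no role.

## 3 Indistinguishable layers

Fix integers $k\ge1$ and $t,n\ge2$. Put $X=\{0,\dots,n-1\}^k$ and $Q=48000\,k^4t^3$. We treat two cases together:

- in the *discrete case*, $B=X\times[-Qn^2,Qn^2]$ and $J=\log_2(2n)$;
- in the *continuous case*, $B=[0,n]^k\times[-Qn^2,Qn^2]$ and $J=1$.

For an affine function $\ell$ on $\mathbb R^k$, let $H_\ell(x,y)=y-\ell(x)$ be the height above its graph. For a signed measure $\nu$, write $\|\nu\|_1$ for its total variation and $\psi(\nu)=\int\psi\,d\nu$. The following estimate is proved in Section 5.

**Theorem 3.1** *There is an absolute constant $C_0$ with the following property. Let $\psi:\mathbb R^{k+1}\to\mathbb R^m$ be bounded and Borel, with $m\le n^k/((kt)^{C_0k}J)$. Then there are an affine $\ell$ with gradient in $[0,n]^k$, positive measures $\alpha_s$ and signed measures $\sigma_s^\pm$ on $B$, for $0\le s\le t$, such that $\sigma_0^\pm=0$ and:*

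1. *$1-1/t\le\|\alpha_s\|_1\le1$, and $\alpha_s$ is carried by $\{|H_\ell-6ks|\le k\}$;*
2. *$\|\sigma^\pm_s\|_1\le t^{-2}$, $\sigma_s^-$ is carried by $\{H_\ell\le0\}$, and $\sigma_s^+$ by $\{H_\ell\ge6kt\}$;*
3. *$\psi(\alpha_s-\sigma_s^\pm)=\psi(\alpha_0)$.*

**Corollary 3.2** *Let $0<\eta<1/4$ and $t=\lceil1/\eta\rceil$. Let $\iota:B\to\Omega$ take finitely many values, each on a Borel set. Assume that for every affine $\ell$ with gradient in $[0,n]^k$, some $f\in\mathcal F$ satisfies $f\circ\iota=0$ on $\{H_\ell\le-2\}$ and $f\circ\iota=1$ on $\{H_\ell\ge2\}$. Then*
$$2M_{\mathcal F}(1/4-\eta)+1>\frac{n^k}{(kt)^{C_0k}J}.$$

**Proof:** Suppose that $T$ violates the bound. Apply Theorem 3.1 to
$$\psi=\big(1,\ T(\iota(\cdot),0),\ T(\iota(\cdot),1)\big),$$
extended by zero outside $B$. Put $\varsigma^\pm=\sum_s|\sigma_s^\pm|$, so that $\|\varsigma^\pm\|_1\le1/t$. For $1\le s\le t$ define
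$$\mu_s^-=\alpha_{s-1}-\sigma_{s-1}^-+\varsigma^-\ \ge\alpha_{s-1},\qquad\mu_s^+=\alpha_s-\sigma_s^++\varsigma^+\ \ge\alpha_s .$$
By part 3, neither $\psi(\mu_s^-)$ nor $\psi(\mu_s^+)$ depends on $s$. In particular, $\mu_s^-+\mu_s^+$ has a mass $N\le2(1+1/t)$ which is independent of $s$. Let $\mu_s$ be the image of $(\mu_s^-+\mu_s^+)/N$ under $\iota$.

The graph of $\ell+6k(s-\frac12)$ lies at least $2k$ above $\mu_s^-$ and at least $2k$ below $\mu_s^+$. So some $f_s\in\mathcal F$ gives the first measure the label $0$ and the second the label $1$. All the pairs $(f_s,\mu_s)$ have the same means, and thus receive the same function $h$.

For $1\le s<t$, the layer $\alpha_s$ is labelled $1$ by $f_s$ and $0$ by $f_{s+1}$. Since $h^2+(1-h)^2\ge1/2$,
$$\frac1t\sum_{s=1}^t\|h-f_s\|_{L_2(\mu_s)}^2\ge\frac{(t-1)(1-1/t)}{2tN}\ge\frac{(1-1/t)^3}4>\frac14-\eta ,$$
a contradiction. ∎

**Remark 1** The real weights in Definition 1.1 matter. For a $\{0,1\}$ class on a finite domain, one statistic with rationally independent values encodes every empirical measure. If $T$ is rational-valued, however, our lower bounds hold for empirical measures alone (of unrestricted size). Indeed, equality of the means is then a rational linear system in the weights of $\mu_1,\dots,\mu_t$, so its rational solutions are dense among its real ones. The last strict inequality survives a small change of the weights, uniformly over $0\le h\le1$.

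## 4 Applications to sufficient means

Both of our classes contain the constants $0$ and $1$. Thus $M_{\mathcal F}(\varepsilon)\ge1$ for $\varepsilon<1/4$, and $2M_{\mathcal F}+1\le3M_{\mathcal F}$. We keep $t=\lceil1/\eta\rceil$.

### 4.1 The Boolean cube

**Proof of Theorem 1.2:** The $2^D$ means $\mu(\{\omega\})f(\omega)$ determine $f$ on the support of $\mu$. This gives the upper bound.

For the lower bound put $E=\log_2(D/\eta)$. We may assume that $E\le cD$, since otherwise the asserted bound is at most one. Let
$$k=\big\lceil\sqrt{D/E}\,\big\rceil,\qquad r=\Big\lfloor\frac{D-\log_2(4Q)}{k+2}\Big\rfloor,\qquad n=2^r .$$
As $\log_2(4Q)\le CE$, we have $r\ge1$ when $c$ is small.

Use the discrete case. Let $\iota(x,y)$ list the binary digits of $x_1,\dots,x_k$ and of $\lfloor y\rfloor+Qn^2$, padded with zeros. This takes at most $(k+2)r+\log_2(4Q)\le D$ digits. The quantity $\lfloor y\rfloor-\ell(x)$ is an affine function of the digits and differs from $H_\ell$ by less than one. Hence Corollary 3.2 applies, and
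$$\log_2\big(3M_{\mathcal H_D}(\varepsilon)\big)\ge kr-C_0k\log_2(kt)-\log_2(r+1)\ge D-\frac{2D}k-CkE .$$
Both subtracted terms are $O(\sqrt{DE})$. ∎

### 4.2 Halfspaces with a margin

**Proof of Theorem 1.3:** For the lower bound, use the continuous case with $k=d-1$ and $n=\lfloor(4\sqrt d\,Q\gamma)^{-1/2}\rfloor$. If $n<2$, the asserted bound is at most one. Otherwise, map $B$ into the unit ball by
$$(x,y)\mapsto\frac1{2\sqrt d}\Big(\frac xn,\frac y{Qn^2}\Big).$$
In the new coordinates, the gradient of $H_\ell$ has length at most $4\sqrt d\,Qn^2\le1/\gamma$. Points with $|H_\ell|\ge2$ are therefore at distance at least $2\gamma$ from the hyperplane $H_\ell=0$. Let $\iota$ be this map followed by rounding to a finite $\gamma$-net of the ball. Corollary 3.2 gives
$$3M_{\mathcal R_{d,\gamma}}(\varepsilon)\ge n^k(kt)^{-C_0k},$$
which implies the lower bound.

For the upper bound we borrow the net from Dudley's approximation of convex bodies [8]. Let $\mathcal N$ be a $\sqrt\gamma$-net of the sphere of radius $2$, with $|\mathcal N|\le(C/\gamma)^{(d-1)/2}$. Choose $K$ so that $|\mathcal N|e^{-K\gamma}\le\varepsilon$. Record the means
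$$S_o=\mathbb E_\mu1_{\{f=1\}}e^{-K|\omega-o|}\ \ (o\in\mathcal N),\qquad\Sigma=\mathbb E_\mu1_{\{0<f<1\}}\bar\omega\bar\omega^{\top},\qquad\mathbb E_\mu1_{\{0<f<1\}}f\bar\omega .$$
The last two add only $O(d^2)$ means.

If $f$ is the truncation of $\langle\xi,\bar\omega\rangle$, the last vector equals $\Sigma\xi$. Thus $f(\omega)$ is known whenever $\bar\omega$ is in the range of $\Sigma$, and there we set $h=f$. This covers every atom of $\mu$ with $0<f<1$. At any other point, set $h(\omega)=0$ if
$$S_o\le e^{-K\gamma}e^{-K|\omega-o|}\tag{4.1}$$
for some $o\in\mathcal N$, and set $h(\omega)=1$ otherwise.

Suppose that $f(\omega)=0$. The ray from $\omega$ in direction $-\theta$ meets the sphere after a distance of at least one. Take $o\in\mathcal N$ within $\sqrt\gamma$ of that point. Then $r=\langle\theta,\omega-o\rangle\ge1/2$, and
$$|\omega-o|\le\sqrt{r^2+\gamma}\le r+\gamma .$$
Every $\omega'$ with $f(\omega')=1$ satisfies $|\omega'-o|\ge r+2\gamma$. Hence (4.1) holds and $h(\omega)=0$.

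Finally, for each $o$, Markov's inequality shows that the points with $f=1$ which satisfy (4.1) have measure at most $e^{-K\gamma}$. The total error is at most $\varepsilon$. ∎

### 4.3 Example: a known measure

For halfspaces, fixed statistics suffice once $\mu$ is revealed. For general VC classes even this fails. The proof adapts the counting argument of Alon, Moran and Yehudayoff [2] for sign rank.

**Theorem 4.1** *For every prime $q$ there is a class $\mathcal F$ of VC dimension at most two, on $N=q^2+q+1$ points, with the following property. For every $T$ with $1\le m\le cq$ coordinates, there are $\mu$ and $f,g\in\mathcal F$ with the same means under $\mu$ and $\|f-g\|_{L_2(\mu)}=1$.*

**Proof:** Let $\Omega$ be the projective plane of order $q$. Give a sign $s(\ell,\omega)$ to each of the $E=N(q+1)$ incidences. Let $\mathcal F$ consist of the indicators of the positive parts and of the negative parts of the lines. Two points lie together in at most one of these sets, so no triple is shattered.

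We may take $m=\lfloor cq\rfloor$. Put $u_\omega=T(\omega,1)-T(\omega,0)$. Suppose that, for some line $\ell$, the origin is a convex combination of the vectors $s(\ell,\omega)u_\omega$, $\omega\in\ell$. Then the weights give $\mu$, and the two parts of $\ell$ give $f$ and $g$.

Otherwise there are vectors $v_\ell$ with $\operatorname{sign}\langle v_\ell,u_\omega\rangle=s(\ell,\omega)$ at every incidence. By Theorem 2.3 with $V=2Nm$, fewer than $2^E$ choices of signs arise in this way when $c$ is small. Any other choice defines the required class. ∎

## 5 Construction of the layers

It remains to prove Theorem 3.1. We write $a\lesssim b$ for $a\le(kt)^{Ck}b$, and set
$$\Lambda=200kt^3,\qquad L=8k^2\Lambda,\qquad A=2L,$$
so that $Q=15kA$. Integer parts of vectors are taken coordinatewise.

### 5.1 A one-sided kernel

**Lemma 5.1** *There is a function $\varphi$, supported in $[-L,-\Lambda]$, such that $\|\varphi\|_1\le2$, $\|\varphi(\cdot-v)-\varphi\|_1\le4|v|/\Lambda$ for all $v$, and $\int\varphi P=P(0)$ for all polynomials $P$ of degree less than $k$.*

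**Proof:** Divide $[-L,-\Lambda]$ into intervals $I$ of length $\Lambda$. Let $P_I$ be the average of $P$ on $I$, and let $\|P\|$ be the supremum of $|P|$ on $[-L,0]$. By Theorem 2.1, $\|P'\|\le\|P\|/(4\Lambda)$.

Each point of $[-L,0]$ is within $2\Lambda$ of all the points of some $I$. Therefore $\|P\|\le\max_I|P_I|+\|P\|/2$, and so $|P(0)|\le2\max_I|P_I|$. By the Hahn–Banach theorem, there are numbers $c_I$ with $\sum|c_I|\le2$ and $P(0)=\sum c_IP_I$ for all such $P$. Take $\varphi=\Lambda^{-1}\sum c_I1_I$. ∎

Let $\rho=\delta_0-\varphi(v)\,dv$. The next inequality is of large sieve type (compare [14]). It will be used twice, with the roles of points and slopes exchanged.

**Lemma 5.2** *Let $c_j$, $j\in\mathbb Z^k$, be finitely many square integrable functions from $\mathbb R$ to a separable Hilbert space. Then*
$$\int_{[0,1)^k}\int_{\mathbb R}\Big\|\sum_j\int c_j(b+j\cdot u+v)\,d\rho(v)\Big\|^2db\,du\lesssim\sum_j\int_{\mathbb R}\|c_j\|^2 .$$

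**Proof:** By Plancherel's theorem in $b$, the left side equals
$$\int_{\mathbb R}|\hat\rho(\xi)|^2\int_{[0,1)^k}\Big\|\sum_j\hat c_j(\xi)e^{2\pi i\xi j\cdot u}\Big\|^2du\,d\xi .$$
Cover the unit cube by $\lceil|\xi|\rceil^k$ cubes of side $1/|\xi|$. The exponentials are orthogonal on each of them, so the inner integral is at most $(1+1/|\xi|)^k\sum_j\|\hat c_j(\xi)\|^2$.

Since $\rho$ annihilates polynomials of degree less than $k$, Taylor's formula gives $|\hat\rho(\xi)|\le3\min\{1,2\pi L|\xi|\}^k$. Hence
$$|\hat\rho(\xi)|^2(1+1/|\xi|)^k\le9(1+2\pi L)^k\lesssim1 .\qquad∎$$

### 5.2 Moving mass below a hyperplane

In the discrete case, let $\vartheta$ be the point mass at $0\in\mathbb R^k$ and put $\beta=0$. In the continuous case, let $\vartheta$ be the uniform probability measure on $[0,1/32]^k$ and put $\beta=1/2$.

Let $\Theta$ be the image, under $(x,u,y)\mapsto(x+u,y)$, of the product of counting measure on $X$, $\vartheta$ and Lebesgue measure. If $\nu$ has a density with respect to $\Theta$, we write $\|\nu\|_2$ for the $L_2(\Theta)$ norm of that density.

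A *flag* is a triple $z=(x,y,a)\in X\times\mathbb R\times\mathbb Z^k$, consisting of a point and a slope. Let $p_z$ be the law of $(x+u,\,y+a\cdot u)$ for $u\sim\vartheta$, and put
$$e_z=\int p_{(x,y+v,a)}\,d\rho(v).$$
Let $Z=X\times[-Qn^2,Qn^2]\times X$, with counting measure on the two outer factors and Lebesgue measure on the middle one.

**Lemma 5.3** *There is a Borel function $\lambda:Z\to[0,1]$, with $\int_Z\lambda\lesssim mn^{k+2}$, for which the following holds. Whenever $z=(x,y,a)$ satisfies $\lambda(z)\le1/4$, there are signed measures $\tau_z^j$, $0\le j\le\log_2n$, depending measurably on $z$, such that:*

*(a) $\psi(e_z)=\sum_j\psi(\tau_z^j)$;*

*(b) $\sum_j2^{(2+\beta)j}\|\tau_z^j\|_2^2\lesssim\lambda(z)$;*

*(c) if $\ell$ is affine, $\ell(x)=y$ and $\lfloor\nabla\ell\rfloor=a$, then $\tau_z^j$ is carried by $\{-12kA4^j\le H_\ell\le-L\}$.*

**Proof:** *Step 1: random concave surfaces.* Define
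$$q(x)=\kappa|x|^2+\sum_{l=1}^kr_l(x_l).$$
Here $\kappa$ is uniform on $[A,2A]$, each $r_l$ is continuously differentiable with $r_l(0)=r_l'(0)=0$, and $r_l''$ equals a uniform random sign on each interval between consecutive integers. All these choices are independent.

For a function $g(x)=b^*+\theta^*\cdot x-q(x)$, consider the flags $z_g(x)=(x,g(x),\lfloor\nabla g(x)\rfloor)$ and the vectors $V_x=\psi(e_{z_g(x)})$, $x\in X$. Let $\Pi^g$ be the orthogonal projection of $\mathbb R^X$ onto the row space of the matrix with columns $V_x$. Then
$$\sum_x\Pi^g_{xx}\le m,\qquad V_x=\sum_{x'}\Pi^g_{xx'}V_{x'},\qquad\sum_{x'\ne x}(\Pi^g_{xx'})^2=\Pi^g_{xx}(1-\Pi^g_{xx}).\tag{5.1}$$

Given $z=(x,y,a)\in Z$, take an independent $u'$, uniform on $[0,1)^k$. Choose $b^*$ and $\theta^*$ so that $g(x)=y$ and $\nabla g(x)=a+u'$. Then $z_g(x)=z$. Put $\lambda(z)=\mathbb E\,\Pi^g_{xx}$.

For fixed $q$ and $x$, the change of variables $(y,a+u')\mapsto(b^*,\theta^*)$ preserves Lebesgue measure. Its image lies in the box
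$$|b^*|\le2Qn^2,\qquad|\theta^*|_\infty\le5An,$$
which does not depend on $x$ and has volume $\lesssim n^{k+2}$. Integrating the first relation in (5.1) over this box, and then over $q$, gives $\int_Z\lambda\lesssim mn^{k+2}$.

*Step 2: the measures.* Suppose that $\lambda(z)\le1/4$. The event $\mathcal E=\{\Pi^g_{xx}\le1/2\}$ has probability at least $1/2$. For $x'\ne x$ set
$$c_{x'}=\frac{1_{\mathcal E}}{\Pr(\mathcal E)}\cdot\frac{\Pi^g_{xx'}}{1-\Pi^g_{xx}},\qquad\tau_{z,x'}=\mathbb E\big[c_{x'}\,e_{z_g(x')}\big].$$
By (5.1),
$$\psi(e_z)=\sum_{x'\ne x}\psi(\tau_{z,x'}),\qquad\sum_{x'\ne x}\mathbb Ec_{x'}^2\le8\lambda(z).\tag{5.2}$$
Let $\tau_z^j$ be the sum of the $\tau_{z,x'}$ with $2^j\le|x'-x|_\infty<2^{j+1}$. This gives (a).

*Step 3: supports.* Fix $x'\ne x$. Write $w=x'-x$ and $z_g(x')=(x',y',a')$. Then
$$y'=y+(a+u')\cdot w-\kappa|w|^2-R,\qquad a'_l=\lfloor a_l+u_l'-2\kappa w_l-R_l'\rfloor,\tag{5.3}$$
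where
$$R=\sum_l\int_{x_l}^{x_l'}(x_l'-v)\,r_l''(v)\,dv,\qquad R_l'=\int_{x_l}^{x_l'}r_l''(v)\,dv .$$
We have $|R|\le|w|^2/2$ and $|R_l'|\le|w_l|$. Also $|w|_1\le|w|^2$, since $w$ is an integer vector.

Let $\ell$ be as in (c), with gradient $\theta$. Then $|a'-\theta|_1\le2k+(4A+1)|w|_1\le5A|w|^2$. On the support of $e_{z_g(x')}$,
$$H_\ell=-\kappa|w|^2+\big[-R+(a+u'-\theta)\cdot w+(a'-\theta)\cdot u\big]+v,$$
with $u\in[0,1/32]^k$ and $v\in[-L,0]$. The bracket has modulus at most $(\frac32+\frac{5A}{32})|w|^2\le\frac A2|w|^2$. Thus $-3A|w|^2\le H_\ell\le-L$, which gives (c).

*Step 4: densities.* Condition on $u'$ and on the signs. By (5.3), $y'$ is uniform on an interval of length $A|w|^2$. So $y'$ has density at most $|w|_\infty^{-2}$.

Next we bound the joint density of $(y',a')$ on $\mathbb R\times\mathbb Z^k$. Choose $l$ with $|w_l|=|w|_\infty$. Solve the first equation of (5.3) for $\kappa$ and substitute in the second. For fixed $y'$ and $u'$, prescribing $a_l'$ confines
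$$2w_lR/|w|^2-R_l'$$
to a fixed half-open interval of length one.

This expression is a linear form in the signs. Count the unit intervals from $x_l'$ towards $x_l$. The sign of $r_l''$ on the $p$-th interval has a coefficient of modulus $\big|1-2|w_l|(p-\frac12)/|w|^2\big|$, which is at least $1/2$ for $p\le|w_l|/4$. Conditioning on the other signs and using Theorem 2.2, we find that at most a fraction $2|w|_\infty^{-1/2}$ of the sign choices meet the constraint. Each choice contributes a density of at most $|w|_\infty^{-2}$. Hence $(y',a')$ has density at most $2|w|_\infty^{-5/2}$.

*Step 5: norms.* If a random variable $Y$ has density at most $K$, the signed measure $\mathbb E[c\,\delta_Y]$ has a density $\chi$ with $\|\chi\|_2^2\le K\,\mathbb Ec^2$. This follows from the bound $|\mathbb E\,cF(Y)|^2\le K\,\mathbb Ec^2\,\|F\|_2^2$. We use it with $c=c_{x'}$.

In the discrete case take $Y=y'$. On the vertical line over $x'$, the density of $\tau_{z,x'}$ is $\chi*\rho$, whose norm is at most $3\|\chi\|_2$.

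In the continuous case take $Y=(y',a')$. The density of $\tau_{z,x'}$ at the point $(x'+u,b)$ is
$$\sum_{a'}\int\chi(b-a'\cdot u-v,\ a')\,d\rho(v).$$
Lemma 5.2, applied to the functions $b\mapsto\chi(-b,a')$, bounds its squared norm by $\lesssim\|\chi\|_2^2$.

In both cases,
$$\|\tau_{z,x'}\|_2^2\lesssim|w|_\infty^{-2-\beta}\,\mathbb Ec_{x'}^2 .$$
Distinct $x'$ give disjoint supports, so (b) follows from (5.2). ∎

The lemma has a mirror image, with the same proof, in which $q$ is replaced by $-q$ and $\rho$ by its reflection. There (c) reads $L\le H_\ell\le12kA4^j$.

### 5.3 Cancellation along a hyperplane

**Proof of Theorem 3.1:** Let $G\subset Z$ be the set on which the functions $\lambda$ of Lemma 5.3 and of its mirror image are both at most $1/4$. Then $Z\setminus G$ has measure $\lesssim mn^{k+2}$. Put $\zeta=m/n^k$ and $v_s=6ks$.

Choose $\ell(x)=\theta\cdot x+b$, with $(\theta,b)$ uniform on $[0,n)^k\times[0,n^2]$, and write
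$$z(x,v)=(x,\ \ell(x)+v,\ \lfloor\theta\rfloor).$$
The measure $p_{z(x,v)}$ is carried by $\{|H_\ell-v|\le k\}$. For $|v|\le3L$ the flag $z(x,v)$ lies in $Z$, and its last two components have joint density at most $n^{-k-2}$. Hence
$$\mathbb E\,n^{-k}\#\{x\in X:z(x,v)\notin G\}\lesssim\zeta .\tag{5.4}$$

Let a tilde indicate that a measure is replaced by zero when its flag is outside $G$. Define
$$\alpha_s=n^{-k}\sum_x\tilde p_{z(x,v_s)},\qquad\nu_s=n^{-k}\sum_x\int\tilde e_{z(x,v_s+v)}\,d\rho(v),$$
$$U_s^j=n^{-k}\sum_x\int\tilde\tau^j_{z(x,v_s+v)}\,d\rho(v).$$
Put $W_s=\alpha_s-\nu_s$ and $U_s=\sum_jU_s^j$. By (a), $\psi(\alpha_s)=\psi(W_s+U_s)$. Thus
$$\sigma_s^-=W_s-W_0+U_s-U_0$$
satisfies part 3 of the theorem.

*The terms $W_s$.* The measure $\nu_s$ is an integral against $\rho\otimes\rho$, and the atom at the origin contributes exactly $\alpha_s$. Everything else is shifted down by an amount between $\Lambda$ and $2L$. So $W_s$ is carried by $\{-3L\le H_\ell\le0\}$.

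Let $W_s^0$ be defined like $W_s$, but without the tildes. By (5.4), $\mathbb E\|W_s-W_s^0\|_1\lesssim\zeta$. Moreover, with $\Phi=2\varphi-\varphi*\varphi$,
$$W_s^0=\int\Big(n^{-k}\sum_xp_{z(x,v)}\Big)\Phi(v-v_s)\,dv .$$
Lemma 5.1 therefore gives
$$\|W_s^0-W_0^0\|_1\le\|\Phi(\cdot-v_s)-\Phi\|_1\le\frac{16v_s}\Lambda\le\frac1{2t^2}.\tag{5.5}$$

*The terms $U_s$.* Fix $a=\lfloor\theta\rfloor$ and write $\theta=a+u$. Apply Lemma 5.2 to the $L_2(\Theta)$-valued functions
$$c_x(b)=\tilde\tau^j_{(x,\ b+a\cdot x+v_s,\ a)},\qquad x\in X,$$
and average over $a$. This yields
$$\mathbb E\|U_s^j\|_2^2\lesssim n^{-3k-2}\int_G\|\tau_z^j\|_2^2\,dz .$$
By (c), $U_s^j$ is carried by the band $\{-13kA4^j\le H_\ell\le0\}$, whose $\Theta$-measure is $\lesssim n^k4^j$. Hence $\|U_s^j\|_1^2\lesssim n^k4^j\|U_s^j\|_2^2$, and (b) gives
$$\sum_j2^{\beta j}\,\mathbb E\|U_s^j\|_1^2\lesssim n^{-2k-2}\int_Z\lambda\lesssim\zeta .$$
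In both cases $\sum_j2^{-\beta j}\le4J$. By the Cauchy–Schwarz inequality,
$$\mathbb E\|U_s\|_1\lesssim\sqrt{\zeta J}.$$

*The choice of $\ell$.* The mirror construction uses the same $\ell$ and the same layers $\alpha_s$. It produces measures $\sigma_s^+$, carried by $\{H_\ell\ge\Lambda-k\}\subset\{H_\ell\ge6kt\}$, with the same estimates. All our measures live where $|H_\ell|\le13kAn^2$ and $0\le\ell\le(k+1)n^2$, and hence in $B$.

Sum the quantity
$$(1-\|\alpha_s\|_1)+\|W_s-W_s^0\|_1+\|U_s\|_1$$
over $0\le s\le t$ and over both constructions. The expectation of the sum is $\lesssim\sqrt{\zeta J}$. By assumption $\zeta J\le(kt)^{-C_0k}$, so the expectation is at most $1/(2t^2)$ when $C_0$ is large. Fix an $\ell$ for which the sum is at most $1/(2t^2)$. Part 1 follows at once, and part 2 follows from (5.5). ∎
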